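\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AN}{A_{\mathrm N}}
\newcommand{\AF}{A_{\mathrm F}}
\newcommand{\KG}{\mathcal{K_G}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P_\kappa}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Fr}[1]{\|#1\|_{\mathbf F}}

\title{Graph Topology Learning from Matrix-valued Time Series\\ under Unknown and Ill-conditioned Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

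\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an undirected causal graph from one trajectory of an auto-regressive process, when the trajectory is much shorter than the dimension and the law of the noise is unknown. Existing guarantees deteriorate polynomially with the condition number $\kappa$ of the noise, and for directed graphs this is unavoidable. We prove that symmetry of the coefficient matrix reduces the price to $\log\kappa$. For any class of symmetric $p\times p$ contractions with metric entropy $H$, the minimax squared Frobenius error after $T$ steps is $O((H+p\log(e\kappa))/T)$. The noise may have any law with finite variance, provided that it contains a small Gaussian component. For the Kronecker sum model of matrix-valued time series, this is the rate for standard Gaussian noise up to one logarithm. The proof compares two draws from a posterior through the sharp Young inequality. It uses no mixing, and it extends to periodic trends. Estimating every edge weight is strictly harder: for bounded degree and Gaussian noise, the price is $\exp(\Theta(\sqrt{\log\kappa}))$. The results are information-theoretic, and the estimators are not computationally efficient.
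\end{abstract}

\section{Introduction}

Graphs estimated from sensor recordings summarize how the parts of a large system act on each other, whether these parts are weather stations, assets or brain regions. The random shocks in such systems are largely shared. Neighbouring stations receive almost the same weather, and the minimal, maximal and mean temperatures of one station are almost collinear. The noise is then close to singular, in directions which are not known beforehand. This paper asks how many samples this costs. The question has a different status in the two main lines of statistical graph learning.

In the first line, the observations are independent copies of
\[
x\sim\cN(0,P^{-1}),
\]
and the graph is the support of $P$ \citep{mb}. The guarantees of $\ell_1$ methods involve the conditioning of $P$, but \citet{mvl} showed that the optimal sample size does not. In this model the covariance is itself the sparse object to be learned.

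In the second line, the observations $x_0,\dots,x_T\in\R^p$ follow a vector auto-regressive (VAR) model
\begin{equation}\label{eq:var}
x_t=Ax_{t-1}+z_t,
\end{equation}
and the support of $A$ is the Granger causal graph. The noise covariance $\Sigma$ is now a nuisance parameter, unrelated to the graph. When $T\ll p$, it has more entries than the data, and its empirical version cannot be used for whitening. The error bounds for the Lasso and its relatives depend polynomially on the conditioning of the noise or of the process \citep{bm,kc,hll}. For example, the squared error bound of \citet{bm} grows as $\kappa^2$, where $\kappa$ is the condition number of $\Sigma$. Factor-adjusted methods remove a few dominant directions and require the remainder to be well conditioned \citep{bco}. For symmetric $A$, \citet{vlv} estimate all entries from $O(\log p)$ observations, but they assume $\Sigma=\sigma^2I$.

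Our starting point is the model of \citet{jbm}, in which $N$ sensors record $F$ features each:
\begin{equation}\label{eq:mar}
X_t=D\circ X_{t-1}+\AN X_{t-1}+X_{t-1}\AF^\top+Z_t,\qquad X_t\in\R^{N\times F}.
\end{equation}
This is Model \eqref{eq:var} with $p=NF$, where the off-diagonal part of $A$ is the Kronecker sum (KS) of $\AF$ and a sparse $\AN$. The structure is meant to allow learning from far fewer than $p$ samples. The authors ask only that the noise have a non-singular covariance and fourth moments, and their statistical theory is for fixed dimension. They take $\AN$ and $\AF$ symmetric because downstream methods need undirected graphs.

We show that this symmetry decides how many samples are needed. Let $\cA$ be \emph{any} set of symmetric matrices of operator norm at most one. Let the noise be the sum of a standard Gaussian vector and an independent vector with an \emph{arbitrary unknown law}, with $\E|z_t|^2\le\kappa p$. The main result, Theorem \ref{thm:main}, gives an estimator such that
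\begin{equation}\label{eq:intro}
\E\Fr{\widehat A-A}^2\le 72\,\frac{H+p\log(e\kappa)}{T},
\end{equation}
where $H$ is the metric entropy of $\cA$ at a polynomially small scale. For Model \eqref{eq:mar} with $q$ free parameters, the bound is $O(q\log(\kappa pT)/T)$, whereas $q/T$ is the best possible order for standard Gaussian noise. To our knowledge, no earlier bound for sparse or KS auto-regressions with $T<p$ and unrestricted $\Sigma$ is sub-polynomial in $\kappa$, even for Gaussian noise.

Both the symmetry and the Frobenius loss are needed in \eqref{eq:intro}. For bounded $F$, bounded degree, constant accuracy and large $N$, the sample sizes compare as follows.
\begin{itemize}
\item Directed graph, Frobenius error: at least $c\kappa$ (Proposition \ref{prop:lower}).
\item Undirected graph, Frobenius error: at most $C\log(\kappa N)$ (Corollary \ref{cor:ks}).
\item Undirected graph, entrywise error, Gaussian noise: $\exp(\Theta(\sqrt{\log\kappa}))$, up to a factor $\log N$ (Theorems \ref{thm:entry} and \ref{thm:hidden}).
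\end{itemize}

Lastly, the proof draws on another literature, that of information theory. Bounding a sum of mutual informations by a metric entropy goes back at least to \citet{yb}. The fact that conditioning on earlier terms makes an exchangeable sequence nearly independent is the pinning argument of \citet{mo} and \citet{rt}. The link between the sharp Young inequality and the entropy power inequality is due to \citet{li}, and we use the entropic form studied by \citet{cc}. \citet{do} used the growth of entropy under convolution to identify scalar filters, and \citet{kp} bounded the volume of a set $K+\Delta K$ through the eigenvalues of $\Delta$. The new step here is an entropy inequality along a dependent sequence, applied to the difference of two posterior draws of $A$.

\paragraph*{Outlines}
Section \ref{sec:model} states the model and contrasts directed and undirected graphs. Section \ref{sec:learning} presents the entropy inequality and two estimators, one for each loss. Section \ref{sec:aug} adds periodic trends. The proofs are in the appendices, and Table \ref{tbl} lists the notation.

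\begin{table}[ht]
\centering
\begin{tabularx}{\textwidth}{lX}
\toprule
$|v|$, $\|A\|_2$, $\Fr{A}$ & Euclidean, operator and Frobenius norms.\\
$\cS_p$ & Symmetric $p\times p$ matrices with $\|A\|_2\le1$.\\
$\cS_p(d)$ & Matrices of $\cS_p$ with at most $d$ non-zero entries per row.\\
$h$, $I(\cdot\,;\cdot)$ & Differential entropy and mutual information, in nats.\\
KL, TV & Kullback--Leibler divergence and total variation distance.\\
$x_{<t}$, $x_{\le t}$ & The terms of a sequence with index $<t$, respectively $\le t$.\\
$c$, $C$, $C_1$, $C_2$ & Positive absolute constants.\\
\bottomrule
\end{tabularx}
\caption{\textit{Notations.}}\label{tbl}
\end{table}

\section{Causal Graphs and AR(1) Models with Unknown Noise}\label{sec:model}

Throughout, $T\ge2$ and $\kappa\ge1$. Let $\cP$ be the set of laws of the vectors $\zeta+\xi\in\R^p$ such that
\[
\zeta\text{ and }\xi\text{ are independent},\qquad \xi\sim\cN(0,I_p),\qquad \E|\zeta+\xi|^2\le\kappa p .
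\]

\begin{assump}\label{as}
In Model \eqref{eq:var}, the vectors $x_0,z_1,\dots,z_T$ are independent, with $x_0\sim\nu$ and $z_t\sim\mu$ for unknown $\nu,\mu\in\cP$.
\end{assump}

The class $\cP$ contains $\cN(0,\Sigma)$ whenever $I\preceq\Sigma\preceq\kappa I$. It also contains laws with non-zero means, with infinite fourth moments, and with any non-linear dependence between the coordinates of $\zeta$. The variance of $\xi$ fixes the unit of measurement, so $1/\kappa$ is a lower bound on the share of $\xi$ in the noise. Some non-degeneracy is necessary. If two sensors start from the same value and receive identical noise, an edge between them produces the same data as two self-loops of the same weight.

For a set $\cA$ of matrices, the minimax risk is
\[
\cR_T(\cA,\kappa)=\inf_{\widehat A}\ \sup_{A\in\cA,\ \nu,\mu\in\cP}\E\Fr{\widehat A-A}^2 .
\]
For $s\le N(N-1)/2$, let $\KG(s)$ be the set of matrices of $\cS_p$ whose off-diagonal part equals
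\[
\AF\oplus\AN=\AF\otimes I_N+I_F\otimes\AN,
\]
where $\AF$ and $\AN$ are symmetric with zero diagonals, and $\AN$ has at most $s$ edges. This is Model \eqref{eq:mar}. Given the support of $\AN$, its number of parameters is
\[
q=NF+\tfrac12F(F-1)+s .
\]
Let $\KG^{\mathrm{dir}}$ be the analogous class without symmetry, in which $\|A\|_2\le1$ and each sensor is linked to at most one other sensor. Two elementary lower bounds serve as benchmarks.

\begin{prop}\label{prop:lower}
Let $N\ge2$.
\begin{enumerate}
\item $\cR_T(\KG^{\mathrm{dir}},\kappa)\ge\dfrac{p}{128}\min\Big\{1,\dfrac{\kappa}{TF}\Big\}$.
\item If $T\ge F^2/N+\lceil 2s/N\rceil^2/F$, then $\cR_T(\KG(s),\kappa)\ge\cR_T(\KG(s),1)\ge\dfrac{q}{96\,T}$.
\end{enumerate}
\end{prop}

The estimator $\widehat A=0$ has risk at most $p$. Thus, for directed graphs and $T\le\kappa/F$, no estimator improves on it by more than a constant factor. The reason is that a directed perturbation $\Delta$ can map a quiet direction into a loud one, where its effect is lost.

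A symmetric $\Delta$ cannot hide in this way. If $\Delta u=\lambda u$, then along $u$ the residual of the wrong matrix $A-\Delta$ is
\[
u^\top z_{t+1}+\lambda\,u^\top z_t+\text{a function of }x_{t-1}.
\]
The signal-to-noise ratio is at least $\lambda^2$, whatever the noise. For Gaussian noise, this gives a test between two given matrices with error probability of order $e^{-c\lambda^2T}$. However, a union bound over the $e^H$ elements of a net would then require $T\gtrsim H$, and $H$ is at least of order $p$ in Model \eqref{eq:mar}. The next section avoids this union bound.

\section{Graph Learning under Unknown Noise}\label{sec:learning}

Two estimators are developed in this section. The first controls the Frobenius error, hence all but a small fraction of the edges. The second controls every entry. We begin with the tool behind the first.

\subsection{An Entropy Inequality for Symmetric Matrices}\label{sec:entropy}

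A random vector is called \emph{regular} if its second moments and its differential entropy are finite. A vector with finite second moments and a bounded density is regular. By subadditivity of entropy, a surjective linear image of a regular vector is regular. All entropies below are therefore finite.

The first lemma is a form of the entropy power inequality which tolerates dependence.

\begin{lemma}\label{lem:young}
Let $(X,Y,V)$ be regular, with $X$ and $Y$ real. Let $|\lambda|\le2$ and $w=\lambda^2/6$. Then
\[
h(Y+\lambda X\mid V)\ge(1-w)\,h(Y\mid V)+w\,h(X\mid V)-2I(X;Y\mid V)+\frac{\lambda^2}{12}.
\]
\end{lemma}

Apply this lemma to two consecutive terms of a sequence, in the eigenbasis of a symmetric matrix. The gains $\lambda^2/12$ add up to a Frobenius norm. The entropies weighted by $w$ are not controlled at any single time, but they telescope over time.

\begin{prop}\label{prop:entropy}
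Let $(z_0,\dots,z_T)\in(\R^p)^{T+1}$ be regular, with any dependence. For every deterministic symmetric $\Delta$ with $\|\Delta\|_2\le2$,
\begin{align*}
\frac{T-1}{12}\Fr{\Delta}^2\le{}&\sum_{t=1}^{T-1}\Big[h(z_{t+1}+\Delta z_t\mid z_{<t})-h(z_{t+1}\mid z_{\le t})+2I(z_t;z_{t+1}\mid z_{<t})\Big]\\
&+\frac p2\log(2\pi\kappa)+\frac{\E|z_1|^2+\E|z_T|^2}{2\kappa}-h(z_1\mid z_0).
\end{align*}
\end{prop}

The proofs are in Appendix \ref{app:entropy}. The proposition assumes neither independence nor equal laws. It can therefore be applied conditionally on a matrix $\Delta$ which was chosen after seeing the data.

\subsection{Approach 1: Least Favourable Priors and the Frobenius Error}\label{sec:app1}

Let $\cA\subset\cS_p$ and
\begin{equation}\label{eq:eta}
\eta=(\kappa pT^5)^{-1/2}.
\end{equation}
Let $\cA_\eta\subset\cA$ be a smallest $\eta$-net of $\cA$ in operator norm, and let $H$ be the logarithm of its cardinality. Let $\mathcal Q\subset\cP$ be a finite net of radius $1/(2T(T+1))$ in total variation, which exists by Lemma \ref{lem:net}. The estimator is built in three steps.
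\begin{enumerate}
\item Form the finite set $\Omega=\cA_\eta\times\mathcal Q^2$ of models $(A,\nu,\mu)$.
\item For a prior $\Pi$ on $\Omega$, let $r(\Pi)=\E\Fr{A-\E[A\mid x_{\le T}]}^2$ be its Bayes risk. Choose a prior $\Pi^*$ which maximizes $r$.
\item Update $\Pi^*$ by Bayes' rule as the samples arrive, and return the posterior mean $\widehat A$ of $A$.
\end{enumerate}
The set $\mathcal Q$ is enormous, and the posterior need not concentrate near the true noise law. The central fact is that the size of $\mathcal Q$ plays no role.

\begin{prop}\label{prop:bayes}
For every prior $\Pi$ on $\Omega$,
\[
r(\Pi)\le\frac{18H+12\,p\log(e\kappa)}{T-1}.
\]
\end{prop}

To see why, draw $A'$ from the posterior. The pairs $(A,x_{\le T})$ and $(A',x_{\le T})$ have the same law, so the residuals of $A$ and of $A'$ have the same entropies. On the other hand, by Proposition \ref{prop:entropy}, the residuals of $A'$ gain about $\Fr{A-A'}^2$ nats per step, up to two losses. Conditioning on $A'$ costs at most $H$ nats in total. The dependence which the unknown $\mu$ creates between consecutive innovations costs at most $\frac p2\log\kappa$ nats in total. The main theorem follows.

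\begin{theorem}\label{thm:main}
Let $\cA$ be any subset of $\cS_p$. Under Assumption \ref{as}, for every $A\in\cA$,
\[
\E\Fr{\widehat A-A}^2\le72\,\frac{H+p\log(e\kappa)}{T}.
\]
\end{theorem}

\begin{corollary}\label{cor:ks}
The KS model satisfies
\[
\cR_T(\KG(s),\kappa)\le C\,\frac{q\log(\kappa pT)}{T}.
\]
Suppose moreover that all edges of $\AN$ have absolute weight at least $\beta$. Threshold the estimate of $\AN$ at $\beta/2$. Then the expected number of false and missed edges is at most $Cq\log(\kappa pT)/(TF\beta^2)$.
\end{corollary}

The proofs are in Appendix \ref{app:main}. In the range of Proposition \ref{prop:lower}(2), the rate is optimal up to the logarithm. For bounded $F$ and $s=O(N)$, the normalized error $\Fr{\widehat A-A}^2/p$ is small as soon as $T$ is a large multiple of $\log(\kappa N)$. The same holds without sparsity when $N$ and $F$ are of the same order.

\begin{remark}
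Eigenvalues $\pm1$ are allowed, and no mixing time appears. If $\|A\|_2<1$ and the noise is centered, a stationary start is covered by replacing $\kappa$ with $\kappa/(1-\|A\|_2^2)$. The estimator uses the unit of $\xi$ and the bound $\kappa$. Crude values suffice, since they enter through a logarithm.
\end{remark}

\subsection{Approach 2: Tests along Matrix Powers and the Entrywise Error}\label{sec:app2}

Corollary \ref{cor:ks} leaves a small fraction of the edges uncontrolled. We now ask for all of them, with Gaussian noise. The eigenvectors of $\Delta$ are too numerous for a union bound, so they are replaced by the sparse vectors $e_i,\Delta e_i,\dots,\Delta^{k-1}e_i$. If $\Delta$ escapes detection along all of these, then $\Delta^ke_i$ is much quieter than $e_i$, which the condition number limits.

Let $1\le d\le p$, and put
\[
k=\max\Big\{1,\Big\lceil\sqrt{\log\kappa/\log(2d)}\Big\rceil\Big\},\qquad L=C_1(2d)^k\log(\kappa pT).
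\]
Let $\mathcal B$ be the set of symmetric matrices with at most $d$ non-zero entries per row, all in $(\eta/d)\mathbb Z\cap[-1,1]$. Write $S(B,u)=\sum_{t=1}^T\{u^\top(x_t-Bx_{t-1})\}^2$. A matrix $B\in\mathcal B$ is \emph{accepted} if
\[
S(B',u)\ge(1-8L/T)\,S(B,u)\qquad\text{for }u=(B-B')^le_i,
\]
for all $B'\in\mathcal B$, $1\le i\le p$ and $0\le l<k$. Let $\widetilde A$ be the first accepted matrix in a fixed order. If there is none, or if $T<C_2L$, let $\widetilde A=0$.

\begin{theorem}\label{thm:entry}
Let $A\in\cS_p(d)$, and let Assumption \ref{as} hold with $\mu=\cN(0,\Sigma)$ and $I\preceq\Sigma\preceq\kappa I$. If $C_1$ and $C_2$ are large enough, then with probability at least $1-2/T$,
\[
\max_i|(\widetilde A-A)e_i|^2\le C\exp\Big(2\sqrt{\log(2d)\log\kappa}\Big)\,\frac{d\log(\kappa pT)}{T}.
\]
\end{theorem}

For fixed $d$, the first factor grows more slowly than any power of $\kappa$ and faster than any power of $\log\kappa$. Its form is correct, up to the constant in the exponent.

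\begin{theorem}\label{thm:hidden}
Let $4\le d\le\kappa$, and suppose that
\[
(T+1)F\le\min\Big\{cN,\ \exp\Big(c\sqrt{\log d\,\log\kappa}\Big)\Big\}.
\]
For every estimator $\widetilde A$, there are $A=I_F\otimes B$ with $B\in\cS_N(d)$, and $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$, such that for $\nu=\mu=\cN(0,\Sigma)$,
\[
\mathbb P\big(|\widetilde A_{12}-A_{12}|\ge1/8\big)\ge1/4 .
\]
The graph of $B$ can be taken inside a known tree.
\end{theorem}

The proofs are in Appendices \ref{app:entry} and \ref{app:hidden}. In the lower bound, one strong edge is attached to a tree of very weak edges. The strong edge acts along one eigenvector, in which the noise is very quiet. The weak edges perturb this eigenvector just enough that it cannot be isolated from the loud directions. Such a graph cannot be reliably told from the empty graph. In particular, if $\kappa$ is unrestricted, the entrywise problem needs $T+1\ge cN/F$ even for trees of degree three.

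\section{Augmented Model for Periodic Trends and Seasonal Noise}\label{sec:aug}

\citet{jbm} also treat observations $x_t=b^0_t+x'_t$, where $x'_t$ follows Model \eqref{eq:var} and the trend $b^0_t$ has a known period $M$. Equivalently,
\[
x_t=Ax_{t-1}+(b^0_t-Ab^0_{t-1}+z_t).
\]
The trend can thus be absorbed into the noise, whose law then depends on the season. We allow this dependence to be arbitrary, so that the covariance and the shape of the noise may change with the season as well.

\begin{assump}\label{as:M}
The vectors $x_0,z_1,\dots,z_T$ are independent, with $x_0\sim\nu$ and $z_t\sim\mu_{t\bmod M}$ for unknown $\nu,\mu_0,\dots,\mu_{M-1}\in\cP$.
\end{assump}

If $x'_t$ satisfies Assumption \ref{as} and $|b^0_t|^2\le\kappa p$, then Assumption \ref{as:M} holds for $x_t$ with $9\kappa$ in place of $\kappa$. The estimator is that of Section \ref{sec:app1}, with $\Omega=\cA_\eta\times\mathcal Q^{M+1}$.

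\begin{theorem}\label{thm:aug}
Let $\cA$ be any subset of $\cS_p$. Under Assumption \ref{as:M}, for every $A\in\cA$,
\[
\E\Fr{\widehat A-A}^2\le72\,\frac{H+Mp\log(e\kappa)}{T}.
\]
\end{theorem}

For $\KG(s)$, the bound is $C(q+Mp)\log(\kappa pT)/T$. Here $q+Mp$ counts the parameters of the graphs and of the trend. Up to the logarithm, each unknown noise law costs no more in this bound than its mean vector.

\section{Conclusion}

Undirected causal graphs can be learned at the parametric rate, up to one logarithm, with almost no knowledge of the noise. Directed graphs cannot, and the recovery of every edge weight has an intermediate price. The proof uses only symmetry and metric entropy. It therefore gives the rate $(p+q)\log(\kappa pT)/T$ for the contractions in any $q$-dimensional space of symmetric matrices, including the multiway Kronecker sums proposed by \citet{jbm} for tensor-valued series.

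Two questions remain open. First, we do not know whether the factor $\log\kappa$ in Corollary \ref{cor:ks} is necessary. Second, our estimators search over nets, and we give no polynomial-time version. For sparse classes, there is evidence that ill-conditioning creates a computational gap in the related regression problem \citep{kkmr}. For linear classes, such as the KS model without sparsity, we know of no such obstacle.

\appendix

\section{Proof of Proposition \ref{prop:lower}}

We use Assouad's lemma \citep{ts} in the following form. Let $A_\omega=\sum_k\omega_kV_k$, where $\omega_k=\pm1$ and the $V_k$ are orthogonal. Suppose that changing one sign changes the law of the data by at most $1/8$ in KL, hence by at most $1/4$ in TV. Then any estimate of that sign is wrong with average probability at least $3/8$, and the minimax risk is at least $\frac38\sum_k\Fr{V_k}^2$.

(1) For $k\le\lfloor N/2\rfloor$, let $u_k^\pm=(e_{2k-1}\pm e_{2k})/\sqrt2\in\R^N$. Take $\nu=\mu=\cN(0,\Sigma)$ and
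\[
V_k=\beta\,I_F\otimes u_k^+(u_k^-)^\top,\qquad
\Sigma=I_F\otimes\Big(I_N+(\kappa-1)\sum_ku_k^+(u_k^+)^\top\Big),
\]
with $\beta^2=\frac1{16}\min\{1,\kappa/(TF)\}$. The coordinates of the process along the $u_k^-$ are standard Gaussian. Changing one sign therefore costs $2\beta^2TF/\kappa\le1/8$ in KL. The risk is at least $\frac38\lfloor N/2\rfloor F\beta^2\ge p\beta^2/8$.

(2) Fix a graph on $N$ nodes with $s$ edges whose degrees differ by at most one. Its maximal degree is at most $d=\lceil2s/N\rceil$. Let $\delta=1/(6\sqrt T)$ and $E_{ij}=e_ie_j^\top+e_je_i^\top$. Take as $V_k$ the $q$ matrices $\delta e_ie_i^\top$ for $i\le p$, $\delta E_{ij}\otimes I_N/\sqrt{2N}$ for $i<j\le F$, and $\delta I_F\otimes E_{ij}/\sqrt{2F}$ for the edges $\{i,j\}$. Then
\[
\|A_\omega\|_2\le\delta\big(1+F/\sqrt{2N}+d/\sqrt{2F}\big)\le\delta(1+\sqrt T)\le1/3 .
\]
With $\nu=\mu=\cN(0,I)$, we have $\E x_tx_t^\top\preceq\frac98I$. Changing one sign costs at most $2T\delta^2\cdot\frac98=\frac1{16}$ in KL. The risk is at least $\frac38q\delta^2=q/(96T)$. \hfill$\blacksquare$

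\section{Proof of Results in Section \ref{sec:entropy}}\label{app:entropy}

\textit{Proof of Lemma \ref{lem:young}.} The case $\lambda=0$ is trivial. The sharp Young inequality \citep{be,bl} states the following. If $c_1,c_2,c_3\in(0,1)$ have sum $2$, and $f_1,f_2,f_3$ are probability densities on $\R$, then
\[
\iint f_1(u)^{c_1}f_2(y)^{c_2}f_3(u+y)^{c_3}\,du\,dy\le K,\qquad K^2=\prod_{i=1}^3\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}} .
\]
Let $U=\lambda X$. Let $f_1,f_2,f_3$ and $f$ be the conditional densities of $U$, $Y$, $U+Y$ and $(U,Y)$ given $V$. By Jensen's inequality,
\[
\E\log\frac{f_1(U)^{c_1}f_2(Y)^{c_2}f_3(U+Y)^{c_3}}{f(U,Y)}\le\log K .
\]
This reads
\[
h(U,Y\mid V)\le c_1h(U\mid V)+c_2h(Y\mid V)+c_3h(U+Y\mid V)+\log K .
\]
Choose $c_1=1-w/2$, $c_2=(1+w)/2$ and $c_3=1/2$, which is possible as $0<w\le2/3$. We have $h(U,Y\mid V)=h(U\mid V)+h(Y\mid V)-I(X;Y\mid V)$ and $h(U\mid V)=h(X\mid V)+\log|\lambda|$. This gives the claim with $w\log|\lambda|-2\log K$ in place of $\lambda^2/12$. Now
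\begin{align*}
-2\log K={}&\Big(1-\frac w2\Big)\log\Big(1-\frac w2\Big)-\frac w2\log\frac w2-w\log2\\
&+\frac{1+w}2\log(1+w)-\frac{1-w}2\log(1-w).
\end{align*}
Since $a\log a\ge a-1$, the first term is at least $-w/2$ and the fourth is at least $w/2$. The last term, with its sign, is non-negative. Hence $-2\log K\ge-\frac w2\log(2w)$, and
\[
w\log|\lambda|-2\log K\ge\frac w2\log\frac{\lambda^2}{2w}=\frac{\lambda^2}{12}\log3\ge\frac{\lambda^2}{12}.\tag*{$\blacksquare$}
\]

\medskip\noindent\textit{Proof of Proposition \ref{prop:entropy}.} All terms are invariant under a common rotation, so assume $\Delta=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Put $w_k=\lambda_k^2/6\le1$ and
\[
a_{t,k}=h(z_{t,k}\mid z_{t,1},\dots,z_{t,k-1},z_{<t}),\qquad\text{so that}\qquad\sum_ka_{t,k}=h(z_t\mid z_{<t}).
\]
Fix $t$. Write $X=z_t$, $Y=z_{t+1}$, $V=z_{<t}$ and $V_k=(X_{<k},Y_{<k},V)$, where the index $k$ refers to coordinates. The first $k-1$ coordinates of $Y+\Delta X$ are functions of $V_k$. By the chain rule,
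\[
h(Y+\Delta X\mid V)\ge\sum_kh(Y_k+\lambda_kX_k\mid V_k).
\]
Apply Lemma \ref{lem:young} to each term, and use
\[
h(Y_k\mid V_k)\ge a_{t+1,k},\qquad h(X_k\mid V_k)=a_{t,k}-I(X_k;Y_{<k}\mid X_{<k},V).
\]
The informations subtracted in the $k$-th term satisfy
\[
w_kI(X_k;Y_{<k}\mid X_{<k},V)+2I(X_k;Y_k\mid V_k)\le2I(X_k;Y\mid X_{<k},V),
\]
and the right-hand sides sum to $2I(X;Y\mid V)$. Therefore
\[
h(Y+\Delta X\mid V)\ge h(z_{t+1}\mid z_{\le t})+\sum_kw_k(a_{t,k}-a_{t+1,k})-2I(X;Y\mid V)+\frac{\Fr\Delta^2}{12}.
\]
After summing over $1\le t\le T-1$, it remains to bound $\sum_kw_k(a_{T,k}-a_{1,k})$. Let
\[
b_k=\frac12\log(2\pi\kappa)+\frac{\E z_{1,k}^2+\E z_{T,k}^2}{2\kappa}.
\]
An entropy is at most the cross-entropy relative to $\cN(0,\kappa)$, so $a_{1,k}\le b_k$ and $a_{T,k}\le b_k$. Thus $w_k(a_{T,k}-a_{1,k})\le b_k-a_{1,k}$. Summing over $k$ gives the second line of the statement. \hfill$\blacksquare$

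\section{Proof of Results in Sections \ref{sec:app1} and \ref{sec:aug}}\label{app:main}

We work under Assumption \ref{as:M}. The results of Section \ref{sec:app1} are the case $M=1$.

\begin{lemma}\label{lem:net}
The set $\cP$ is totally bounded in total variation. If $\|A\|_2\le1$ and $\|A-\bar A\|_2\le\eta$, then replacing $A$ by $\bar A$ changes the law of $x_{\le T}$ by at most $1/(2T)$ in total variation.
\end{lemma}

\noindent\textit{Proof.} The laws of $\zeta$ have uniformly bounded second moments, so they are totally bounded for the Wasserstein distance $W_1$. Since $\mathrm{TV}(\cN(a,I),\cN(b,I))\le|a-b|/2$, the laws of $\zeta+\xi$ are totally bounded in TV.

By data processing, the KL divergence between the translates of a law of $\cP$ by $a$ and by $b$ is at most $|a-b|^2/2$. Under $A$, Minkowski's inequality gives $\E|x_{t-1}|^2\le t^2\kappa p$. By the chain rule, the divergence between the two trajectories is at most $\eta^2\kappa pT^3/2=1/(2T^2)$. Pinsker's inequality concludes. \hfill$\blacksquare$

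\medskip\noindent\textit{Proof of Proposition \ref{prop:bayes}.} We prove that, for general $M$,
\begin{equation}\label{eq:bayesM}
r(\Pi)\le\frac{18H+12Mp\log(e\kappa)}{T-1}.
\end{equation}
Draw $\omega=(A,\nu,\mu_0,\dots,\mu_{M-1})$ from $\Pi$, and then the trajectory from $\omega$. Given the trajectory, draw $A'$ from the posterior law of $A$, independently of $\omega$. Put $\Delta=A-A'$. Then $(A',x_{\le T})$ has the law of $(A,x_{\le T})$, and $r(\Pi)=\frac12\E\Fr\Delta^2$.

Let $z_0=x_0$ and $z_t=x_t-Ax_{t-1}$. Given $A$, the vectors $x_{<t}$ and $z_{<t}$ determine each other. Define
\[
h_t=h(z_t\mid x_{<t},A),\qquad \tilde h_t=h(z_t\mid x_{<t},A,A'),\qquad g_t=h(z_{t+1}\mid x_{<t},A).
\]

\textit{Step 1: the cost of conditioning on $A'$.} The differences $h_t-\tilde h_t=I(A';x_t\mid x_{<t},A)$ are non-negative. As $A'$ takes at most $e^H$ values, the chain rule gives
\begin{equation}\label{eq:s1}
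\sum_{t=1}^T(h_t-\tilde h_t)\le H .
\end{equation}

\textit{Step 2: the cost of the unknown noise laws.} Given $\omega$, let $z_m^*\sim\mu_m$ be independent of the trajectory. The sequence $\phi_m(t)=h(z_m^*\mid x_{\le t},A)$ is non-increasing. The moment bound and the Gaussian component give
\begin{equation}\label{eq:range}
\frac p2\log(2\pi e\kappa)\ge\phi_m(t)\ge h(z_m^*\mid\omega)\ge\frac p2\log(2\pi e).
\end{equation}
For $m=(t+1)\bmod M$, the triples $(z_{t+1},x_{\le t},A)$ and $(z^*_m,x_{\le t},A)$ have the same law. Hence $g_t=\phi_m(t-1)$ and $h_{t+1}=\phi_m(t)$. It follows that
\begin{equation}\label{eq:s2}
\sum_{t=1}^{T-1}(g_t-h_{t+1})\le\sum_{m=0}^{M-1}\{\phi_m(0)-\phi_m(T-1)\}\le\frac{Mp}2\log\kappa .
\end{equation}

\textit{Step 3: exchanging $A$ and $A'$.} We have $x_{t+1}-A'x_t=z_{t+1}+\Delta z_t+\Delta Ax_{t-1}$. The last term is a function of $(x_{<t},A,A')$. Therefore
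\begin{equation}\label{eq:s3}
\begin{aligned}
h(z_{t+1}+\Delta z_t\mid x_{<t},A,A')&=h(x_{t+1}-A'x_t\mid x_{<t},A,A')\\
&\le h(x_{t+1}-A'x_t\mid x_{<t},A')=g_t,
\end{aligned}
\end{equation}
where the last equality holds because $(A',x_{\le T})$ and $(A,x_{\le T})$ have the same law. Moreover,
\begin{equation}\label{eq:s4}
I(z_t;z_{t+1}\mid x_{<t},A,A')=h(z_{t+1}\mid x_{<t},A,A')-\tilde h_{t+1}\le g_t-\tilde h_{t+1}.
\end{equation}

\textit{Step 4: conclusion.} The trajectory has a bounded density and finite second moments. Both properties survive conditioning on a value of $(A,A')$ of positive probability. Under this conditioning, $(z_0,\dots,z_T)$ is thus regular, and $\Delta$ is a fixed symmetric matrix with $\|\Delta\|_2\le2$. Apply Proposition \ref{prop:entropy} and average over $(A,A')$. By \eqref{eq:s3} and \eqref{eq:s4},
\[
\frac{T-1}{12}\,\E\Fr\Delta^2\le3\sum_{t=1}^{T-1}(g_t-\tilde h_{t+1})+\frac p2\log(2\pi\kappa)+p-\tilde h_1 .
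\]
Write $\tilde h_t=h_t-(h_t-\tilde h_t)$, and note that $h_1\ge\frac p2\log(2\pi e)$ by \eqref{eq:range}. By \eqref{eq:s1} and \eqref{eq:s2}, the right-hand side is at most
\[
3H+\frac32Mp\log\kappa+\frac p2\log(e\kappa)\le3H+2Mp\log(e\kappa).
\]
This proves \eqref{eq:bayesM}. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorems \ref{thm:main} and \ref{thm:aug}.} Posterior means lie in $\cS_p$, so all losses are at most $4p$. The function $r$ is an infimum of affine functions with bounded coefficients. It is thus continuous on the simplex, and $\Pi^*$ exists.

Fix $\omega\in\Omega$. Let $\widehat A_\epsilon$ be the posterior mean for $\Pi_\epsilon=(1-\epsilon)\Pi^*+\epsilon\delta_\omega$, and let $R_\omega$ denote the risk under $\omega$. Then
\[
r(\Pi^*)\ge r(\Pi_\epsilon)\ge(1-\epsilon)\,r(\Pi^*)+\epsilon R_\omega(\widehat A_\epsilon),
\]
so $R_\omega(\widehat A_\epsilon)\le r(\Pi^*)$. All likelihoods are positive, hence $\widehat A_\epsilon\to\widehat A$ pointwise as $\epsilon\to0$. By dominated convergence, $R_\omega(\widehat A)\le r(\Pi^*)$.

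Now consider any model with $A\in\cA$. Replace $A$ by a nearest $\bar A\in\cA_\eta$, and each of the $M+1$ laws by a nearest element of $\mathcal Q$. By Lemma \ref{lem:net} and the choice of $\mathcal Q$, the law of the trajectory moves by at most $1/T$ in TV. Therefore
\[
\E\Fr{\widehat A-A}^2\le2\Big(r(\Pi^*)+\frac{4p}T\Big)+2p\eta^2\le\frac{72H+58Mp\log(e\kappa)}T,
\]
by \eqref{eq:bayesM} and $T-1\ge T/2$. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of Corollary \ref{cor:ks}.} The set $\KG(s)$ is a union of at most $N^{2s}$ unit balls of $q$-dimensional normed spaces. Hence $H\le2s\log N+q\log(3/\eta)\le Cq\log(\kappa pT)$. As $p\le q$, the first claim follows. The posterior mean has the KS structure, and the diagonal, feature and sensor parts are orthogonal. Thus $\Fr{\widehat A-A}^2\ge F\Fr{\widehat A_{\mathrm N}-\AN}^2$. Each false or missed edge contributes at least $F\beta^2/2$ to the right-hand side. \hfill$\blacksquare$

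\section{Proof of Theorem \ref{thm:entry}}\label{app:entry}

The choice of $k$ gives
\begin{equation}\label{eq:k}
\kappa^{1/k}(2d)^k\le2d\exp\Big(2\sqrt{\log(2d)\log\kappa}\Big).
\end{equation}
If $T<C_2L$, the claim follows from $|Ae_i|\le1$. Assume $T\ge C_2L$. Rounding the entries of $A$ towards zero gives a matrix of $\mathcal B$ within $\eta$ in operator norm. By Lemma \ref{lem:net}, at the cost of $1/(2T)$ in probability and $\eta$ in error, we may assume $A\in\mathcal B$. The bound on $\|A\|_2$ is not used again.

Consider the pairs $(u,v)=(\Delta^le_i,\Delta^{l+1}e_i)$ with $\Delta=A-B$, $B\in\mathcal B$ and $l<k$. Such a pair is determined by $i$, by $l$, and by the rows of $B$ met in a breadth-first search of the graph of $\Delta$ from $i$ up to distance $k-1$. There are at most $2(2d)^{k-1}$ such rows, each with at most $(3pd/\eta)^d$ values. The number of pairs is thus at most $pk(3pd/\eta)^{(2d)^k}$. For large $C_1$, this is at most $e^L/(3T)$.

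Fix a pair with $u\ne0$, and scale it so that $u^\top\Sigma u=1$. Define $a,b\in\R^T$ by $a_t=u^\top z_t$ and $b_t=v^\top x_{t-1}$. Since $\Delta$ is symmetric, $S(A,u)=|a|^2$ and $S(B,u)=|a+b|^2$. For large $C_2$, each of the following fails with probability at most $e^{-L}$:
\begin{equation}\label{eq:ev}
\langle a,b\rangle\ge-\tfrac14|b|^2-2L,\qquad \tfrac12T\le|a|^2\le2T,\qquad|b|^2\ge\tfrac14T\,v^\top\Sigma v .
\end{equation}
The first holds because $\exp(-\frac12\langle a,b\rangle-\frac18|b|^2)$ has mean one. The second is a $\chi^2$ bound. For the third, assume $\sigma^2=v^\top\Sigma v>0$. For $t\ge2$, given $x_{\le t-2}$, the variable $b_t$ is Gaussian with variance $\sigma^2$. So the conditional mean of $\exp(-b_t^2/(2\sigma^2))$ is at most $2^{-1/2}$, and the failure probability is at most $e^{T/8}2^{-(T-1)/2}$.

With probability at least $1-1/T$, \eqref{eq:ev} holds for all pairs. Then
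\[
|a+b|^2-|a|^2\ge\tfrac12|b|^2-4L\ge-(8L/T)|a|^2,
\]
so $A$ is accepted. Take now $B=\widetilde A$. As $\widetilde A$ is accepted, $|a|^2\ge(1-8L/T)|a+b|^2$. With $8L/T\le1/2$, this gives $|a+b|^2-|a|^2\le32L$, and so $|b|^2\le72L$. By \eqref{eq:ev}, and undoing the scaling,
\[
v^\top\Sigma v\le\frac{288L}T\,u^\top\Sigma u .
\]
This also holds when $u=0$. Chaining over $l=0,\dots,k-1$ and using $I\preceq\Sigma\preceq\kappa I$, we get $|\Delta^ke_i|^2\le\kappa(288L/T)^k$. Jensen's inequality for the spectral measure of $\Delta$ at $e_i$ gives $|\Delta e_i|^{2k}\le|\Delta^ke_i|^2$. Hence $|\Delta e_i|^2\le288\kappa^{1/k}L/T$, and \eqref{eq:k} concludes. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}

\textit{Step 1: the graph.} Put
\[
n=(T+1)F,\quad m=2n+1,\quad k=\Big\lceil\frac{\log m}{\log(d-2)}\Big\rceil,\quad\delta=10^{-4}n^{-2},\quad\epsilon=\delta^{k+1}.
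\]
Take a tree rooted at node $2$ and not containing node $1$, with $\lceil m(d-2)^{l-k}\rceil$ nodes at depth $l\le k$, in which each node of depth less than $k$ has between one and $d-2$ children. It has $m$ leaves. Its set $J$ of non-root nodes has at most $2m+k\le3m$ elements, so the tree fits when $n\le cN$.

Let $j^-$ be the parent of $j\in J$. Let $\rho_j=\delta$ for an internal node and $\rho_j=\delta\gamma_j$ for a leaf, where the $\gamma_j$ are independent standard Gaussians. Define $v\in\R^N$ by $v_1=v_2=1$, $v_j=\rho_jv_{j^-}$ on $J$, and $v_j=0$ elsewhere. At the leaves, $v_j=\delta^k\gamma_j$. The vectors $r_j=e_j-\rho_je_{j^-}$ are orthogonal to $v$. Hence
\[
B=\tfrac14(e_1+e_2)(e_1+e_2)^\top+\tfrac12\sum_{j\in J}\big(e_je_j^\top-r_jr_j^\top\big)
\]
satisfies $Bv=v/2$. It is symmetric, has at most $d$ non-zero entries per row, and $B_{12}=1/4$.

Let $R=\sum_{j\in J}|\rho_j|$. By Markov's inequality, the event $G=\{R\le60m\delta\}$ has probability at least $0.95$. On $G$ we have $R\le180n\delta\le0.02$ and $\sum_{j\in J}|v_j|\le R$, and the second term of $B$ has Frobenius norm at most $3R/2$. Thus, on $G$,
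\begin{equation}\label{eq:B}
\|B\|_2\le1,\qquad|v|^2\le3,\qquad\Fr{B-\tfrac14(e_1+e_2)v^\top}\le2R .
\end{equation}

\textit{Step 2: the noise.} Let $Q$ be the matrix of the map $x\mapsto(v^\top x/\epsilon,x_2,\dots,x_N)$ on $\R^N$, and let $\Sigma=I_F\otimes(Q^\top Q)^{-1}$. On $G$, we have $\|Q\|_2\le2/\epsilon$ and $\|Q^{-1}\|_2\le2$. So $4\epsilon^{-2}\Sigma$ lies between $I$ and $16\epsilon^{-2}I$. For small $c$, the hypotheses give
\[
\log(16\epsilon^{-2})\le C\log n\,\Big(1+\frac{\log n}{\log d}\Big)\le\log\kappa .
\]
The factor $4\epsilon^{-2}$ only rescales the data by a known constant, and we omit it.

Let $P_0^\gamma$ and $P_1^\gamma$ be the laws of the data for $A=0$ and $A=I_F\otimes B$, with $\nu=\mu=\cN(0,\Sigma)$. The $F$ columns of $X_t$ evolve independently. For one column $x_t\in\R^N$, write $Qx_t=(\alpha_t,y_t)\in\R\times\R^{N-1}$. In these coordinates, the initial state and the noise are standard Gaussian. Under $P_0^\gamma$ there is no drift. Under $P_1^\gamma$, the drift of $\alpha_t$ is $\alpha_{t-1}/2$, and the drift of $y_t$ consists of the last $N-1$ coordinates of $Bx_{t-1}$.

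Let $\bar P_1^\gamma$ be obtained from $P_1^\gamma$ by deleting the drift of $y_t$. Under $\bar P_1^\gamma$, the covariance of $Qx_t$ is at most $\frac43I$. On $G$, \eqref{eq:B} gives $\Fr{BQ^{-1}}\le\epsilon+4R\le721n\delta$. Hence
\[
\mathrm{KL}(\bar P_1^\gamma\,\|\,P_1^\gamma)\le n(721n\delta)^2\le0.01,\qquad\mathrm{TV}(\bar P_1^\gamma,P_1^\gamma)\le0.1 .
\]

\textit{Step 3: the leaves hide $\alpha$.} Stack the $n$ pairs (time, feature). Let $\alpha\in\R^n$ collect the $\alpha_t$, let $y$ collect the $y_t$, and let $Y\in\R^{n\times m}$ be the part of $y$ observed at the leaves. Under $P_0^\gamma$ and $\bar P_1^\gamma$, with $\gamma$ random, the variables $\alpha$, $y$ and $\gamma$ are independent, $y$ is standard Gaussian, and $\E|\alpha|^2\le4n/3$. The data consist of $y$ and of the record of node $1$, which equals
\[
\epsilon\alpha-\delta^kY\gamma+\text{a fixed linear function of }y .
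\]
Given $(\alpha,y)$, this record is Gaussian with covariance $\delta^{2k}YY^\top$. Replacing $\alpha$ by $0$ changes its law by at most $\frac\delta2|(YY^\top)^{-1/2}\alpha|$ in TV. The inverse Wishart mean is $\E(YY^\top)^{-1}=I/(m-n-1)=I/n$, so the expected change is at most $\delta$. Thus the mixtures of $P_0^\gamma$ and of $\bar P_1^\gamma$ over $\gamma$ are within $2\delta$ in TV.

Conditioning $\gamma$ on $G$ moves each of these mixtures by at most $0.05$. With Step 2, the mixtures of $P_0^\gamma$ and of $P_1^\gamma$ given $G$ are within $0.2+2\delta<1/2$. The entry $A_{12}$ equals $0$ under the first and $1/4$ under the second. Le Cam's two-point argument concludes. \hfill$\blacksquare$

\end{document}
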